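# Universal Blind Deconvolution of Stably Invertible Channels by Random Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive algorithms for blind deconvolution and separation normally need a nonlinearity matched to the source distribution. This paper shows that the matching can be replaced by chance. At each step, the output is compared with a random threshold, the result is multiplied by a random probe (a constant or a sensor signal), and a coin decides the sign of the step. We derive three results for independent, temporally i.i.d., non-Gaussian sources and square, noise-free, stably invertible channels. First, if fourth moments are finite and the channel is causal and exponentially decaying, one algorithm with finite filters and a fixed schedule converges almost surely, from every nonzero initial filter, to a single deconvolved source. After $T$ samples, its error is at most $T^{-1/2}$ up to logarithmic factors. Second, with exact averages and one symmetric source of finite variance, the probe can be replaced by a reset driven by the output autocorrelation. This Bussgang equalizer locks onto the strongest tap of the initial response whenever that tap is unique. Third, for instantaneous mixtures with finite fourth moments and exact averages, a natural gradient version separates all sources in polynomially many steps, the degree depending on the source distributions.**

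***Index Terms*—Blind deconvolution, blind signal separation, global convergence, martingales, threshold nonlinearity, universal nonlinearities.**

## I. Introduction

ADAPTIVE methods for blind deconvolution and blind source separation (BSS) learn about an unknown channel by passing the output of a linear filter through a nonlinearity. In the convolutive model, $M$ sensors observe $M$ sources through

$$\boldsymbol x_t=\sum_l \boldsymbol A_l\boldsymbol s_{t-l}\tag{1}$$

and one looks for a filter whose output

$$u_t=\sum_l \boldsymbol w_l^T\boldsymbol x_{t-l}\tag{2}$$

is a scaled and delayed copy of one source. The case $M=1$ is blind equalization, and the case $\boldsymbol A_l=0$ for $l\ne0$ is instantaneous BSS. For the latter, the natural gradient algorithm [2]

$$\boldsymbol W\leftarrow\boldsymbol W+\mu\left(\boldsymbol I-\boldsymbol g(\boldsymbol u)\boldsymbol u^T\right)\boldsymbol W\tag{3}$$

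has the standard local stability condition [3], [4]

$$E\{g'(u)\}E\{u^2\}-E\{g(u)u\}>0.\tag{4}$$

Mathis and Douglas [1] asked whether one nonlinearity can serve all non-Gaussian sources, and they gave a negative answer for convergent Taylor series. They also showed that the threshold nonlinearity

$$g(u)=\begin{cases}0,&|u|<\vartheta\\ \operatorname{sign}(u),&|u|\ge\vartheta\end{cases}\tag{5}$$

satisfies (4) for every smooth, symmetric, non-Gaussian density and some $\vartheta$. Their proof does not identify $\vartheta$, and its conclusion is local. Two issues remain.

- *Generality:* Can an adaptive algorithm handle arbitrary non-Gaussian sources without first finding a suitable nonlinearity?
- *Convergence:* Can it do so from every initial filter, even when infinitely many symbols interfere?

Earlier work obtains global results by restricting the sources. For Bussgang equalizers [5], the analysis in [6] assumes sub- or super-Gaussian densities. The results in [7]–[10] need conditions on the kurtosis, and [11] needs a convexity property of the contrast. Entropy-type criteria apply more generally [12], but they must be optimized globally. Batch methods based on the second characteristic function [13]–[15] treat instantaneous mixtures and finite impulse responses. We know of no adaptive equalizer that has been proved globally convergent when only non-Gaussianity and finite moments are assumed of its i.i.d. input.

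In this paper, we construct one for square channels that have a stable inverse. There are two main novelties. First, the threshold and the sign of the step are drawn at random. With exact averages and a bounded step size, the unobservable peak distortion is then a supermartingale, whether or not (4) holds. This gives global convergence to one deconvolved source under finite third moments (Theorem 1). Second, the argument tolerates errors, and so it extends to finite filters adapted on one data stream, for finite fourth moments and causal, exponentially decaying channels (Theorem 2). Section V treats memoryless nonlinearities and a version of (3), both with exact averages.

Several ingredients come from elsewhere. Stabilization by noise is classical [16], and steps of changing sign are exploited for min-max problems in [17]. Our martingale argument is modeled on wave-function collapse under repeated measurements [18], where square-root Lyapunov functions also appear [19]. Lemma 1 extends the zero-bias identity of Stein's method [20]. Dithered sign nonlinearities were used for equalization in [21].

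## II. Random Threshold Nonlinearity

### A. Problem Statement

All symbols $s_{m,t}$ are real and mutually independent. For each $m$, they are identically distributed and non-Gaussian, with zero mean and unit variance. They need not have a density. We assume throughout that

$$\sum_l\|\boldsymbol A_l\|<\infty,\qquad \det\sum_l\boldsymbol A_le^{-\mathrm i\omega l}\neq0\quad\text{for all }\omega.\tag{6}$$

By Wiener's lemma, the inverse channel is then absolutely summable as well. Minimum phase is not assumed.

Fix $t$, and label the symbols $s_{m,t-l}$ by $j=(m,l)$. The output is

$$u=\sum_jc_js_j\tag{7}$$

and the global response $\boldsymbol c$ is absolutely summable if and only if the filter is. We write $|\cdot|$ for the Euclidean norm and normalize $|\boldsymbol c|=1$. The peak distortion and our Lyapunov function are

$$r(\boldsymbol c)=\|\boldsymbol c\|_1-\max_j|c_j|,\qquad \Phi(\boldsymbol c)=\sqrt{\|\boldsymbol c\|_1\,r(\boldsymbol c)}.\tag{8}$$

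Let $q$ denote an index of a largest $|c_j|$, and let $\boldsymbol e_q$ be the corresponding unit vector. Then $|c_q|\ge1/\|\boldsymbol c\|_1$ and

$$\|\boldsymbol c-\operatorname{sign}(c_q)\boldsymbol e_q\|_1\le2r\le2\Phi^2 .$$

The letter $K$ denotes constants that may change from line to line.

### B. Form of the Update

Each step uses three draws, independent of each other, of the data, and of earlier steps:

- a fair sign $\xi=\pm1$;
- a threshold $\vartheta$ with the standard Cauchy distribution;
- a *probe* $y_t$. With probability $1/2$, $y_t=1$. Otherwise, $y_t$ is the sensor signal $x_{m,t-l}$ scaled to unit power, where $(m,l)$ has probability proportional to $2^{-|l|}$.

With an i.i.d. dither $n_t$, uniform on $[-1,1]$, we form

$$g_t=\operatorname{sign}(u_t-\vartheta-n_t),\qquad d_t=y_t\,(g_t-E\{g_t\}).\tag{9}$$

Averaging over the dither turns $g_t$ into $\gamma(u_t-\vartheta)$, where $\gamma(u)=\max(-1,\min(1,u))$.

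The update direction is the linear least-squares estimate of $d_t$ from the observations, less its component along $u_t$. By (6), the observations span the same space as the symbols. With $z_j=E\{ys_j\}$ and $h=\gamma(\cdot-\vartheta)$, the direction therefore has the response

$$\boldsymbol v=\boldsymbol B-(\boldsymbol c^T\boldsymbol B)\boldsymbol c,\qquad B_j=E\{h(u)(ys_j-z_j)\}.\tag{10}$$

Since $\boldsymbol v\perp\boldsymbol c$, a step followed by power normalization gives

$$\boldsymbol c^+=\frac{\boldsymbol c-\mu\xi\boldsymbol v}{\zeta},\qquad\zeta=\sqrt{1+\mu^2|\boldsymbol v|^2}\ \ge1.\tag{11}$$

We call (11) the *exact algorithm*. Its sample version is (27) below.

For $y=1$, this is a Bussgang update. If the sources are also symmetric, only the odd part of the nonlinearity matters, and this odd part is (5) with threshold $|\vartheta+n_t|$. The other probes are included because an equal mixture of identically distributed symbols has $\boldsymbol v=0$ for every memoryless nonlinearity.

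## III. Evolution of the Peak Distortion

### A. Prerequisites

Let $h$ in (10) be either $\gamma(\cdot-\vartheta)$ or $u\mapsto e^{\mathrm i\tau u}$ with $|\tau|\le1$, so that $|h'|\le1$. Let $y=1$ or $y=\sum z_js_j$ with $|\boldsymbol z|\le1$. For sources with finite third moments, put

$$L=2+\max_jE\{|s_j|^3\},\qquad \eta(R)=\frac{2L}R+3\max_jE\{|s_j|^3;\ |s_j|>R/2\}.$$

There are at most $M$ distinct distributions, so $\eta(R)\to0$ as $R\to\infty$.

*Lemma 1:* There are signed measures $\nu_j$, not depending on $h$, such that

$$B_j=c_jb_j,\qquad b_j=\int h'\,d\nu_j.\tag{12}$$

They satisfy $|\nu_j|(\mathbb R)\le L$ and $|\nu_j|\{|x|>R\}\le\eta(R)$ for $R\ge2$. For $y=1$, they are probability measures, and finite variance suffices if $L$ is replaced by $1$ and $|s_j|^3$ by $s_j^2$.

*Proof:* The pair $u'=u-c_js_j$, $y'=y-z_js_j$ is independent of $s_j$. Hence

$$Y_j=ys_j-z_j=z_j(s_j^2-1)+s_jy'$$

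has zero mean given the other symbols. With $\theta$ independent and uniform on $[0,1]$,

$$B_j=E\{(h(u)-h(u'))Y_j\}=c_jE\{s_jY_j\,h'(u'+\theta c_js_j)\}.$$

Let $\nu_j$ be the distribution of $u'+\theta c_js_j$ weighted by $s_jY_j$. We have $|s_jY_j|\le|s_j|^3+|s_j|+s_j^2|y'|$, whose mean is at most $L$.

If $|u'+\theta c_js_j|>R$, then $|s_j|>R/2$ or $|u'|>R/2$. The first event contributes at most $3E\{|s_j|^3;|s_j|>R/2\}$. The indicator of the second is at most $2|u'|/R$. Since $E|u'|\le1$ and $E|u'y'|\le1$, it contributes at most $2L/R$. For $y=1$, the weight is simply $s_j^2$. □

Thus every tap changes in proportion to its own size:

$$v_j=a_jc_j,\qquad a_j=b_j-\sum_ic_i^2b_i.\tag{13}$$

We choose the step size so that

$$\mu|a_j|\le1.\tag{14}$$

In general, $\mu\le1/(2L)$ suffices. If only $y=1$ is used, then $b_j\in[0,1]$ for thresholds, and $\mu\le1$ suffices. Under (14), no tap changes its sign, and $|c_j^+|\le2|c_j|$.

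### B. Effect of the Random Sign

If $r=0$, then $\boldsymbol c^+=\boldsymbol c$. For $r>0$, define

$$\Delta=b_q-\sum_{j\ne q}\frac{|c_j|}{r}\,b_j.\tag{15}$$

*Lemma 2:* Under (14), the averages over $\xi$ satisfy

$$E_\xi|c_j^+|=|c_j|/\zeta\le|c_j|\tag{16}$$

$$E_\xi\Phi(\boldsymbol c^+)\le\left(1-\frac{\mu^2\Delta^2}{8\|\boldsymbol c\|_1^4}\right)\Phi(\boldsymbol c).\tag{17}$$

In particular, $E_\xi r(\boldsymbol c^+)\le r(\boldsymbol c)$.

*Proof:* We have $\zeta|c_j^+|=|c_j|(1-\mu\xi a_j)$, which gives (16). Summing over all $j$ and over $j\ne q$ yields

$$\zeta\|\boldsymbol c^+\|_1=\|\boldsymbol c\|_1(1-\xi\alpha),\qquad\zeta\, r(\boldsymbol c^+)\le r(\boldsymbol c)(1-\xi\beta).$$

Here $\alpha,\beta\in[-1,1]$ are weighted means of the $\mu a_j$, and $\alpha-\beta=\mu\Delta|c_q|/\|\boldsymbol c\|_1$. Write $\alpha=\cos\theta_1$ and $\beta=\cos\theta_2$ with angles in $[0,\pi]$. Then

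$$E_\xi\sqrt{(1-\xi\alpha)(1-\xi\beta)}=\cos\frac{\theta_1-\theta_2}2\le\sqrt{1-\frac{(\alpha-\beta)^2}4}\le1-\frac{(\alpha-\beta)^2}8 .$$

Now use $\zeta\ge1$ and $|c_q|\ge1/\|\boldsymbol c\|_1$. □

In contrast to (4), the sign of $\Delta$ is immaterial. It remains to keep its mean square away from zero.

### C. Role of Non-Gaussianity

The characteristic function of a zero-mean variable with variance at most one has real part at least $1/2$ on $[-1,1]$. Let $\psi_j$ be its logarithm for $s_j$, and put

$$D(p)=\min_j\max_{|\tau|\le p}|1+\psi_j''(\tau)|,\qquad0<p\le1.\tag{18}$$

We have $D(p)>0$. Otherwise some $\psi_j$ would equal $-\tau^2/2$ near zero, so that $s_j$ would have all the Gaussian moments and be Gaussian.

We write $\Delta(\vartheta,y)$ for (15) with a threshold, $\|\Delta(y)\|$ for its root mean square over $\vartheta$, and $\Delta_\tau(y)$ for (15) with $h(u)=e^{\mathrm i\tau u}$.

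*Lemma 3:* Let third moments be finite. For each $S\ge1$ and each finite index set $J$, there is $\lambda>0$ such that

$$E\Phi(\boldsymbol c^+)\le(1-\lambda\mu^2)\Phi(\boldsymbol c)\tag{19}$$

whenever $\|\boldsymbol c\|_1\le S$, $q\in J$, and $\mu\le1/(2L)$.

*Proof:* Assume $r>0$, and let $\nu=\nu_q-\sum_{j\ne q}(|c_j|/r)\nu_j$ have the Fourier transform $\hat\nu$. Then $\Delta(\vartheta,y)=\nu((\vartheta-1,\vartheta+1))$, so that

$$\int e^{\mathrm i\tau\vartheta}\Delta(\vartheta,y)\,d\vartheta=\frac{2\sin\tau}\tau\,\hat\nu(\tau),\qquad\Delta_\tau(y)=\mathrm i\tau\hat\nu(\tau).\tag{20}$$

Hence $|\Delta_\tau(y)|\le\int|\Delta(\vartheta,y)|d\vartheta$. For $R\ge2$, the range $|\vartheta|>R+1$ contributes at most $4\eta(R)$. On the remaining range we apply the Cauchy–Schwarz inequality and $\int_{-R-1}^{R+1}\pi(1+\vartheta^2)d\vartheta\le16R^3$. This gives

$$|\Delta_\tau(y)|\le4R^{3/2}\|\Delta(y)\|+4\eta(R).\tag{21}$$

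Next, let $\varphi=E\{e^{\mathrm i\tau u}\}$ and $f_j=-\mathrm i\psi_j'(\tau c_j)$, so that $|\varphi|\ge1/2$ and $|f_j|\le2$. By independence, $B_j=\varphi f_j$ for $y=1$. For $y=s_q$,

$$B_j=\varphi f_qf_j\quad(j\ne q),\qquad B_q=\varphi\left(f_q^2-\psi_q''(\tau c_q)-1\right).$$

The other symbols cancel in the combination

$$\Delta_\tau(s_q)-f_q\Delta_\tau(1)=-\varphi\,\frac{1+\psi_q''(\tau c_q)}{c_q}.$$

Since $1/S\le|c_q|\le1$, some $|\tau|\le1$ gives $|\Delta_\tau(s_q)|+2|\Delta_\tau(1)|\ge D(1/S)/2$. Choose $R\ge2$ with $\eta(R)\le D(1/S)/48$. By (21),

$$\|\Delta(s_q)\|+2\|\Delta(1)\|\ge\frac{D(1/S)}{16R^{3/2}}=:\delta.\tag{22}$$

The symbol $s_q$ is not an available probe. However, $\Delta$ is linear in $\boldsymbol z$ and bounded by $2L|\boldsymbol z|$. By (6), some finite combination $\sum\alpha_iy_i$ of probes approximates $s_q$ within $\delta/(4L)$ in root mean square. Therefore

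$$\sum_i|\alpha_i|\,\|\Delta(y_i)\|+2\|\Delta(1)\|\ge\delta/2 .$$

Only finitely many probes occur as $q$ ranges over $J$, and each has positive probability. Thus $E\{\Delta^2\}$ is bounded below uniformly in $\boldsymbol c$, and (17) gives (19). □

### D. Infinitely Many Taps

The response might conceivably spread out or drift to ever larger delays, in which case Lemma 3 would be useless. The next lemma excludes both possibilities and allows for errors.

*Lemma 4:* Let $\boldsymbol c_k$ be unit vectors, each determined before the draws of step $k$, with $E\|\boldsymbol c_0\|_1<\infty$. Suppose that (14) holds and that

$$\|\boldsymbol c_{k+1}-\boldsymbol c_k^+\|_1\le\delta_k\tag{23}$$

for a deterministic summable sequence $\delta_k$. Then, almost surely,

$$\sup_k\|\boldsymbol c_k\|_1<\infty,\qquad G:=\inf_{J\text{ finite}}\ \sup_k\sum_{j\notin J}|c_{k,j}|=0 .$$

*Proof:* By (16), $U_k=\sum_{j\notin J}|c_{k,j}|+\sum_{i\ge k}\delta_i$ is a nonnegative supermartingale. Taking $J$ empty gives the first claim. Omitting finitely many steps does not change $G$, so the maximal inequality yields $\Pr(G>\varepsilon)\le E\{U_k\}/\varepsilon$ for every $k$ and $J$. Let $J$ increase to the whole index set, and then let $k\to\infty$. □

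Let $\sigma$ be the first step at which $\|\boldsymbol c_k\|_1>S$ or $q\notin J$. Since $|c_q|\ge1/\|\boldsymbol c\|_1$, Lemma 4 shows that $\Pr(\sigma=\infty)$ is arbitrarily close to one for suitable $S$ and finite $J$.

For $k<\sigma$, we have $\|\boldsymbol c_k^+\|_1\le2S$, and the error (23) changes $\Phi^2$ by at most $\delta_k(4S+\delta_k)$. Under the hypotheses of Lemma 3, with step sizes $\mu_k$, the numbers $\bar\Phi_k=E\{\Phi(\boldsymbol c_k);k<\sigma\}$ therefore obey

$$\bar\Phi_{k+1}\le(1-\lambda\mu_k^2)\bar\Phi_k+K\sqrt{\delta_k}.\tag{24}$$

## IV. Proof of Global Convergence

### A. Exact Averages

*Theorem 1:* Assume (6), finite third moments, and $0<\mu\le1/(2L)$. From every nonzero, absolutely summable initial filter, the exact algorithm converges almost surely to $\pm\boldsymbol e_j$ for some $j$. The convergence is exponential in $\|\cdot\|_1$, at a rate that may be random. Every $j$ with $c_{0,j}\ne0$ is the limit with positive probability.

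*Proof:* With $\delta_k=0$, (24) shows that $\sum_k(1-\lambda\mu^2/2)^{-k}\bar\Phi_k<\infty$. Thus $r(\boldsymbol c_k)$ decays exponentially on $\{\sigma=\infty\}$, and hence almost surely. A step preserves signs and at most doubles a tap, so $q$ and the sign of $c_q$ are eventually constant. This proves convergence.

Let $Z_k$ be the product of the first $k$ factors $\zeta$. By (11), $Z_k\boldsymbol c_k$ is a martingale, and its entries keep their signs. Hence

$$E\{Z_k\}\le E\|Z_k\boldsymbol c_k\|_1=\|\boldsymbol c_0\|_1.$$

The increasing limit $Z$ of the $Z_k$ is therefore integrable, and it dominates each entry of the martingale. Consequently,

$$E\{Z\boldsymbol c_\infty\}=\boldsymbol c_0\tag{25}$$

which proves the last claim. □

The probabilities become explicit if the coin is biased according to

$$\Pr(\xi=\pm1)=\frac12\left(1\mp\mu\,\frac{\boldsymbol c_0^T\boldsymbol v}{\boldsymbol c_0^T\boldsymbol c}\right).\tag{26}$$

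Both inner products are observable correlations with the initial output. The likelihood ratio of this process to the fair one after $k$ steps is $Z_k\boldsymbol c_0^T\boldsymbol c_k\le Z$. Almost sure convergence thus carries over, and by (25), symbol $j$ is extracted with probability exactly $c_{0,j}^2$. This is its share of the initial output power, whatever the source distributions.

### B. Finite Filters and One Data Stream

We now use a schedule that depends on neither the sources nor the channel:

$$\mu_k=1/\log(k+2),\qquad N_k=\lceil e^{\sqrt k}\rceil .$$

The filter $\boldsymbol w^{(k)}$ has taps $|l|\le k^2$. We start at any $k\ge1$ with any nonzero such filter.

Step $k$ reads the next $N_k+2(k+1)^2$ samples and forms from them the $N_k$ stacked regressors $\boldsymbol X_t=(\boldsymbol x_{t-l})_{|l|\le(k+1)^2}$. Let $\langle\cdot\rangle$ denote the average over these regressors. We pad $\boldsymbol w^{(k)}$ with zeros, scale it and the probe so that $\langle u^2\rangle=\langle y^2\rangle=1$, and put $d_t=y_t(g_t-\langle g\rangle)$. The update is

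$$\boldsymbol w^{(k+1)}=\boldsymbol w^{(k)}-\mu_k\xi\left(\langle\boldsymbol X\boldsymbol X^T\rangle^{-1}\langle d\boldsymbol X\rangle-\langle du\rangle\boldsymbol w^{(k)}\right).\tag{27}$$

The step is skipped if the matrix is singular or the lag of the probe lies outside the regressor. The filter never vanishes, because the sample cross-correlation of the old and new outputs equals one.

*Theorem 2:* Let the sources have finite fourth moments. Let the channel satisfy (6), be causal, and have $\|\boldsymbol A_l\|\le K\rho^l$ for some $\rho<1$. Let $\boldsymbol c_k$ be the normalized response of $\boldsymbol w^{(k)}$, and let $T_k$ be the number of samples used to obtain it. There is a constant $K_1$ such that, almost surely, for some $j$ and some fixed sign,

$$\|\boldsymbol c_k\mp\boldsymbol e_j\|_1\le T_k^{-1/2}(\log T_k)^{K_1}\quad\text{for all large }k.\tag{28}$$

*Proof:* Appendix A shows that, for a constant $K_0$ and almost surely for all large $k$,

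$$\|\boldsymbol c_{k+1}-\boldsymbol c_k^+\|_1\le\delta_k:=k^{K_0}e^{-\sqrt k/2}.\tag{29}$$

Take $k_0$ so large that $\mu_{k_0}\le1/(2L)$. From step $k_0$ on, consider the process that follows (27) until a step would violate (29), and that follows (11) from that step on. It satisfies the hypotheses of Lemma 4. It also agrees with the actual process with probability tending to one as $k_0\to\infty$. It suffices to treat this process.

The sequence $G_k=\sqrt{\delta_k}/\mu_k^2$ satisfies

$$G_{k+1}/G_k=1-O(k^{-1/2})\ge1-\lambda\mu_k^2/2$$

for large $k$. Induction in (24) gives $\bar\Phi_k\le KG_k$. By Markov's inequality and the Borel–Cantelli lemma, $\Phi(\boldsymbol c_k)\le k^2G_k$ eventually on $\{\sigma=\infty\}$, and hence almost surely.

It follows that $r(\boldsymbol c_k)\le k^{K_0+5}e^{-\sqrt k/2}$ eventually. As in Theorem 1, and because $\delta_k\to0$, the index and sign of the largest tap are eventually constant. Finally, $e^{\sqrt{k-1}}\le T_k\le Kke^{\sqrt k}$, which gives (28). □

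The theorem covers all stable, causal autoregressive moving-average channels without spectral nulls. It also covers sources that share any finite number of moments with the Gaussian, and the difficult quaternary distributions of [1].

## V. Two Classical Forms of the Update

### A. Memoryless Nonlinearity

We return to the symmetric distributions of [1] and to the nonlinearity (5), with no probe. Equal-tap responses are familiar stationary points of kurtosis-based equalizers [7]. Here they are the only possible limits, and the unwanted ones are revealed by

$$\Gamma(\boldsymbol c)=\max_{l\ne0}|E\{u_tu_{t-l}\}|.\tag{30}$$

*Theorem 3:* Let $M=1$, let the source be symmetric with finite variance, and assume (6). Run the exact algorithm with $y\equiv1$ and $0<\mu\le1$ from an absolutely summable unit response whose tap magnitudes are $p_1\ge p_2\ge\cdots$.

1. Almost surely, $\boldsymbol c_k$ converges in $\|\cdot\|_1$. For some finite $H$, the $H$ initially strongest taps tend to magnitude $H^{-1/2}$, and all others tend to zero.
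2. With the coin (26), $\Pr(H=n)=(p_n-p_{n+1})(p_1+\cdots+p_n)$.
3. Suppose that $p_1>p_2$ and that after each step the filter is reset to its initial value with probability $\Gamma(\boldsymbol c)$. Then, with either coin, there are almost surely finitely many resets, and the response converges exponentially to the strongest initial tap alone.

*Proof:* Consider first the algorithm without resets. By symmetry, we may assume that all $c_j\ge0$. Let $u'$ be $u$ with $s_i$ and $s_j$ exchanged. Then $u-u'=(c_i-c_j)(s_i-s_j)$ and

$$B_i-B_j=\tfrac12E\{(h(u)-h(u'))(s_i-s_j)\}=b\,(c_i-c_j)$$

for some $b\in[0,1]$. Since also $\boldsymbol c^T\boldsymbol B\in[0,1]$, a step multiplies $c_i-c_j$ by a nonnegative number. The weak order of the taps is therefore preserved.

Each tap is a nonnegative supermartingale, so Lemma 4 gives convergence in $\|\cdot\|_1$. The derivation of (25) applies unchanged. Since $\log\zeta\ge\mu^2|\boldsymbol v|^2/4$ and $Z$ is integrable, $\sum_kE|\boldsymbol v_k|^2<\infty$. By Bessel's inequality, $\boldsymbol v$ is bounded and continuous in $\boldsymbol c$. Hence $\boldsymbol v=0$ at the limit for almost all $\vartheta$.

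Two nonzero limiting taps thus have $b_i=b_j$ for almost all thresholds. Transforming as in (20), we obtain

$$\chi(\tau c_i)=\chi(\tau c_j)\quad(|\tau|\le1),\qquad\chi(\tau):=\psi'(\tau)/\tau.$$

The function $\chi$ is continuous, with $\chi(0)=-1$. If $c_j<c_i$, iteration gives $\chi=-1$ near zero, and the source would be Gaussian. All nonzero limiting taps are therefore equal, which proves part 1.

Subtracting the $(n+1)$th largest coordinate of (25) from the $n$th gives

$$n^{-1/2}E\{Z;H=n\}=p_n-p_{n+1}.$$

On $\{H=n\}$, the likelihood ratio of (26) is $Zn^{-1/2}(p_1+\cdots+p_n)$. This proves part 2. It also shows that $\Pr(H=1)>0$ for either coin when $p_1>p_2$.

As $\boldsymbol c\to\boldsymbol e_q$, we have $\Delta_\tau(1)\to-\mathrm i\tau e^{\psi(\tau)}(\chi(\tau)+1)$, which is nonzero for some $|\tau|\le1$. By (21) and (17), inequality (19) holds in a neighborhood of $\boldsymbol e_q$. Applying it from any fixed step until the first exit from that neighborhood shows that the convergence on $\{H=1\}$ is exponential.

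Finally, $\Gamma$ is continuous, $\Gamma<1$, and $\Gamma\le2r$. At a limit with $H\ge2$, the lag between the first and last nonzero taps gives $\Gamma\ge1/H$, so such a run is almost surely reset. On $\{H=1\}$, a run survives with conditional probability $\prod_k(1-\Gamma(\boldsymbol c_k))>0$. The runs are independent and identically distributed, and part 3 follows. □

The condition $p_1>p_2$ holds almost surely if all taps of a summable initial filter are drawn independently from densities. Indeed, no nonzero summable sequence equals plus or minus a shift of itself, so each possible tie is a nontrivial linear condition on the filter.

### B. Natural Gradient and Speed of Convergence

For an instantaneous mixture, let $\boldsymbol u=\boldsymbol W\boldsymbol x$ be white, and draw the probe uniformly from $\{1,u_1,\dots,u_M\}$. In place of (3), we use

$$\boldsymbol W\leftarrow(\boldsymbol I-\mu\xi\boldsymbol F)\boldsymbol W,\qquad F_{ab}=\begin{cases}\operatorname{Cov}(\gamma(u_a-\vartheta),\,yu_b),&b>a\\0,&b\le a\end{cases}\tag{31}$$

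followed by Gram–Schmidt orthonormalization of $u_1,\dots,u_M$. All outputs share one threshold, so their permutation need not be known. As in [1], performance is measured on $\boldsymbol P=\boldsymbol W\boldsymbol A_0$ by

$$J_{\rm ICI}=\frac1M\sum_a\frac{\sum_jp_{aj}^2}{\max_jp_{aj}^2}-1.$$

The *order* of a source is the smallest integer $n\ge3$ for which $E|s|^n=\infty$ or $E\{s^n\}$ differs from the Gaussian moment. Every non-Gaussian source has finite order.

*Theorem 4:* Let $M\ge2$ sources have distributions from a fixed finite set, with finite fourth moments and orders at most $\kappa$. Fix $0<\mu\le1/(2L)$, and let $0<\varepsilon<1$. From every white initial output, (31) achieves $\Pr(J_{\rm ICI}>\varepsilon)\le\varepsilon$ at every step

$$k\ge KM^{3\kappa}\log(M/\varepsilon)\tag{32}$$

where $K$ depends only on $\mu$ and the set of distributions.

*Proof:* Appendix B shows that

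$$D(p)\ge p^{\kappa-1}/K.\tag{33}$$

Fourth moments give $\eta(R)\le K/R$, so (22) holds with $S=\sqrt M$ and $R=K/D(M^{-1/2})$. The outputs form an orthonormal basis, whence

$$(M+1)E\{\Delta^2\}\ge\|\Delta(1)\|^2+\|\Delta(s_q)\|^2\ge D(M^{-1/2})^5/K.$$

By (17), inequality (19) holds for every row of $\boldsymbol P$ with $\lambda=M^{-(5\kappa+1)/2}/K\le1$.

In the rest of this proof, $\boldsymbol c_a$ is row $a$ of $\boldsymbol P$, and $\boldsymbol c_a^{\rm new}$ is that row after a full step. Appendix B also shows that

$$|\boldsymbol c_a^{\rm new}-\boldsymbol c_a^+|\le16\sum_{b<a}r(\boldsymbol c_b).\tag{34}$$

On the unit sphere, $\Phi^2$ is $2M$-Lipschitz and $r\le\Phi^2$. Therefore

$$E\Phi(\boldsymbol c_a^{\rm new})\le(1-\lambda\mu^2)\Phi(\boldsymbol c_a)+6\sqrt M\sum_{b<a}\Phi(\boldsymbol c_b).$$

Put $\theta=\lambda\mu^2/(24\sqrt M)$ and $V=\sum_{a=1}^M\theta^a\Phi(\boldsymbol c_a)$. Then $V\le1$, and each step reduces its mean at least by the factor $1-\lambda\mu^2/2$. Since $J_{\rm ICI}\le\max_a\Phi(\boldsymbol c_a)^4$, after $k$ steps

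$$E\{J_{\rm ICI}^{1/4}\}\le\theta^{-M}(1-\lambda\mu^2/2)^k.$$

Markov's inequality and $(5\kappa+3)/2\le3\kappa$ give (32). □

## VI. Conclusions

The existence of a suitable threshold, established in [1], can be exploited without ever finding that threshold. With random thresholds, probes, and signs, the interference decreases in the mean through an effect of second order in the step size, which condition (4) does not register. For non-Gaussian i.i.d. sources with finite fourth moments, one algorithm thus recovers a deconvolved source from any square, causal, exponentially decaying channel without spectral nulls.

The analysis assumes real, noise-free signals. Theorem 2 is asymptotic and extracts one source per filter, while Theorems 1, 3, and 4 use exact averages. Neither the schedule nor the exponent in (32) has been optimized.

## Appendix A: Proof of (29)

Here $\operatorname{poly}(k)$ denotes a deterministic polynomial bound. By (6), the map from filters to responses is bounded and has a bounded inverse, both in $\ell^1$ and in $\ell^2$. The eigenvalues of $E\{\boldsymbol X\boldsymbol X^T\}$ therefore lie in $[1/K,K]$. Moreover, $\|\boldsymbol c\|_1\le Kk|\boldsymbol c|$ on the space $\mathcal V$ of responses of filters with taps $|l|\le(k+1)^2$. We scale $\boldsymbol w^{(k)}$ so that its response is $\boldsymbol c_k$.

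*Truncation:* The transfer matrix is analytic and invertible near the unit circle, so the inverse channel also decays exponentially. We enlarge $\rho<1$ to cover both.

The entries of $\boldsymbol c_k$ with $|l|>k^2+k$ have $\ell^1$ norm at most $Kk\rho^k$. By (13), the same holds for $\boldsymbol v$. It then holds for the taps $|l|>(k+1)^2$ of the filter with response $\boldsymbol v$. Hence some $\boldsymbol v'\in\mathcal V$ has $\|\boldsymbol v-\boldsymbol v'\|_1\le Kk\rho^k$.

With exact averages, the bracket in (27) has the response $\Pi\boldsymbol v$, where $\Pi$ is the orthogonal projection onto $\mathcal V$. Since $|\Pi\boldsymbol v-\boldsymbol v'|\le|\boldsymbol v-\boldsymbol v'|$,

$$\|\Pi\boldsymbol v-\boldsymbol v\|_1\le Kk^2\rho^k.\tag{35}$$

*Sampling:* Append the entry $1$ to $\boldsymbol X_t$. Consider the $O(k^4)$ statistics $Q_t=h(u_t)X_{a,t}X_{b,t}$, where $h=1$ or $h=\gamma(\cdot-\vartheta)$.

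First replace all symbols emitted before the current block by independent copies. By causality, the modified block is independent of $\boldsymbol w^{(k)}$. Its $i$th regressor differs from the original by at most $K\rho^i$ in $L^4$. By Hölder's inequality, $\langle Q\rangle$ changes by at most $K/N_k$ in $L^1$.

Now condition on the filter and the threshold. Setting a symbol $s_j$ to zero, which we mark by a circle, changes $Q_t$ by

$$h(u)(X_aX_b-X_a^\circ X_b^\circ)+(h(u)-h(u^\circ))X_a^\circ X_b^\circ .$$

Since $s_j$ is independent of $X_a^\circ X_b^\circ$, this has $L^2$ norm at most $K(|\alpha_j|+|\beta_j|+|c_j|)$, where $\alpha_j$ and $\beta_j$ are the coefficients of $s_j$ in $X_a$ and $X_b$. These bounds sum to at most $Kk$, whether we sum over symbols for fixed $t$ or over $t$ for a fixed symbol.

The Efron–Stein inequality [22, Th. 3.1] states that $\operatorname{Var}Y\le\sum_jE\{(Y-Y_j)^2\}$ for a square-integrable function $Y$ of independent variables, if $Y_j$ does not depend on the $j$th variable. It extends to countably many variables by martingale convergence. Here it gives $\operatorname{Var}\langle Q\rangle\le Kk^2/N_k$. By Markov's inequality and the Borel–Cantelli lemma, all the $\langle Q\rangle$ are eventually within $\operatorname{poly}(k)N_k^{-1/2}$ of their stationary means for the current filter and threshold.

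*Scaling and dither:* The sample powers of $u$ and of the probe consequently have relative errors of this order. Rescaling $u$ inside $\gamma$ changes $\langle Q\rangle$ by at most such an error times $\langle|uX_aX_b|\rangle$. This factor has mean $\operatorname{poly}(k)$, and so it is eventually at most $\operatorname{poly}(k)$ for all $a,b$.

Replacing $\gamma$ by the dithered sign adds an average of conditionally independent, centered terms. Its mean square is at most $K/N_k$, and it is bounded in the same way.

The bracket in (27) is formed from these averages by polynomially many sums and products, by power normalization, and by inverting a matrix whose eigenvalues are eventually bounded below. Its error is thus at most $\operatorname{poly}(k)N_k^{-1/2}$. By the Borel–Cantelli lemma, the probe lies outside the regressor only finitely often. Finally, $\boldsymbol c_k-\mu_k\xi\boldsymbol v$ has Euclidean norm at least one and $\ell^1$ norm at most $Kk$, so normalization costs one more polynomial factor. Together with (35), this proves (29). □

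## Appendix B: Proof of (33) and (34)

*Proof of (33):* Consider a source of order $n$, and let

$$\Omega(p)=\max_{|\tau|\le p}|e^{\psi(\tau)}-e^{-\tau^2/2}|.$$

Both exponents have nonpositive real parts, so $\Omega(p)\le\frac12p^2\max_{|\tau|\le p}|1+\psi''(\tau)|$.

If $E|s|^n<\infty$, Taylor's theorem gives $\Omega(p)\ge p^n/K$ for small $p$. Otherwise, let $2a$ be the even member of $\{n,n+1\}$. The central difference of $e^\psi$ at zero, of order $2a$ and step $p/a$, has modulus $E\{(2\sin(ps/2a))^{2a}\}$. By Fatou's lemma, its ratio to $p^{2a}$ tends to infinity as $p\to0$, whereas the Gaussian ratio stays bounded.

In both cases, $\Omega(p)\ge p^{n+1}/K$ for small $p$. This gives (33) for small $p$, and monotonicity of $D$ extends it to $p\le1$. □

*Proof of (34):* Write $r_b=r(\boldsymbol c_b)$ and $\delta=\sum_{b<a}r_b$. We may assume $\delta\le1/4$, since the claim is trivial otherwise. Before orthonormalization, the rows are

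$$\hat{\boldsymbol c}_a=\boldsymbol c_a-\mu\xi\sum_{b>a}(\boldsymbol v_a^T\boldsymbol c_b)\boldsymbol c_b.$$

By (14), the entries of $\mu\boldsymbol v_b$ away from the largest tap of $\boldsymbol c_b$ have $\ell^1$ norm at most $r_b$. Since $\boldsymbol v_b\perp\boldsymbol c_b$, the remaining entry is also at most $r_b$ in modulus. Thus $|\hat{\boldsymbol c}_b-\boldsymbol c_b|\le2r_b$.

Similarly, for $b<a$, orthogonality of the rows gives

$$\mu|\boldsymbol v_a^T\boldsymbol c_b|\le\sum_j|c_{a,j}c_{b,j}|\le2r_b.$$

Hence $\hat{\boldsymbol c}_a$ is within $2\delta$ of $\boldsymbol c_a-\mu\xi\boldsymbol v_a$.

Any vector $\boldsymbol f=\sum_{b<a}\alpha_b\hat{\boldsymbol c}_b$ is within $2\delta|\boldsymbol\alpha|$ of $\sum_{b<a}\alpha_b\boldsymbol c_b$, so $|\boldsymbol f|\ge|\boldsymbol\alpha|/2$. The latter sum is orthogonal to $\hat{\boldsymbol c}_a$, and $|\hat{\boldsymbol c}_a|\le\sqrt2$. It follows that $|\hat{\boldsymbol c}_a^T\boldsymbol f|\le6\delta|\boldsymbol f|$.

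The Gram–Schmidt projection therefore has norm at most $6\delta$. Its residual is within $8\delta$ of $\boldsymbol c_a-\mu\xi\boldsymbol v_a$, a vector of norm at least one. Normalization at most doubles this distance. □
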